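\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Gapped decoupling for tail-trivial fields\\ satisfying the FKG lattice condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
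\maketitle

\begin{abstract}
Let $\cA$ be a finite distributive lattice, and let $\QQ$ be a shift-invariant probability measure on $\cA^{\zz^d}$ that satisfies the FKG lattice condition and has trivial tail. We prove that for each $\epsilon\in(0,1)$ there is a gap $\sigma$ with the following property. Take any number of subsets of a cube of side $n$, at mutual distances greater than $\sigma$, and let $\tQ$ be the product of their marginals. Then
\[
 \e^{-\epsilon n^d}\,\tQ(E)^{1+\epsilon}\le \QQ(E)\le \e^{\epsilon n^d}\,\tQ(E)^{1-\epsilon}
\]
for all events $E$ depending on these subsets. No mixing rate, Gibbs property or finite energy is assumed. It follows that every invariant measure has an almost sure cross entropy and a specific relative entropy with respect to $\QQ$, and that $\QQ$ obeys the process-level large deviation principle. Under additional non-nullness assumptions, $\QQ$ is a weak Gibbs measure and waiting times estimate the cross entropy consistently. The relative entropy can fail to exist if the lattice condition is weakened to positive correlations, or if tail triviality is dropped.
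\end{abstract}

\section{Introduction}

We work on $\cA^{\zz^d}$, where the alphabet $\cA$ is a finite distributive lattice, for instance $\{0,1\}$ or any finite totally ordered set. The shifts are denoted by $T^z$, distances are measured in the supremum norm, and $\Lambda_n=\{0,\dots,n-1\}^d$. For $A\subseteq\zz^d$, we write $\cF_A$ for the $\sigma$-algebra generated by the letters in $A$, $\QQ_A$ for the marginal of a probability measure $\QQ$, and $\QQ(x_A)$ for $\QQ\{y:y_A=x_A\}$. Relative entropy is denoted by $H(\,\cdot\,|\,\cdot\,)$. Our subject is the pair of limits
\begin{equation}\label{eq:limits}
 h_\QQ(x)=-\lim_{n\to\infty}\frac{\log\QQ(x_{\Lambda_n})}{n^d},
 \qquad
 h(\PP|\QQ)=\lim_{n\to\infty}\frac{H(\PP_{\Lambda_n}|\QQ_{\Lambda_n})}{n^d},
\end{equation}
where $\PP$ and $\QQ$ are shift invariant and $x$ is sampled from $\PP$.

These limits need not exist, even when $\QQ$ is a factor of an i.i.d.\ process~\cite{Sh1}. For $d=1$, R.~Raqu\'epas obtained them from a gapped version of Kingman's theorem, assuming that $\QQ$ is upper decoupled~\cite{Ra}. Related decoupling inequalities underlie the large deviation principles of Ch.-\'E.~Pfister~\cite{Pf} and of N.~Cuneo, V.~Jak\v{s}i\'c, C.-A.~Pillet and A.~Shirikyan~\cite{CJPS}, as well as the study of waiting times in~\cite{CDEJR}. In these works decoupling is a hypothesis. It is typically verified from a summable interaction, a matrix-product representation or a strong form of mixing. We show that a form of decoupling sufficient for the limits~\eqref{eq:limits} and for large deviations follows from two qualitative properties.
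\begin{quote}
A shift-invariant probability measure $\QQ$ is called a \emph{pure FKG field} if it satisfies the lattice condition
\begin{equation}\label{eq:lattice}
 \QQ((x\vee y)_A)\,\QQ((x\wedge y)_A)\ge\QQ(x_A)\,\QQ(y_A)
\end{equation}
for all $x,y$ and all finite $A$, and is trivial on the tail $\sigma$-algebra $\bigcap_{A\text{ finite}}\cF_{A^c}$.
\end{quote}
The decoupling inequality is Theorem~\ref{thm:main}, and the ergodic theorem adapted to it is Theorem~\ref{thm:erg}. To state the consequences, let $S_n\varphi=\sum_{z\in\Lambda_n}\varphi\circ T^z$, and define the empirical field and the waiting time by
\[
 \pi_n(x)=n^{-d}\sum_{z\in\Lambda_n}\delta_{T^zx},
 \qquad
 W_n(x,y)=\inf\{m:(T^zy)_{\Lambda_n}=x_{\Lambda_n}\text{ for some }z\in\Lambda_m\}.
\]

\begin{corollary}\label{cor}
Let $\QQ$ be a pure FKG field.
\begin{enumerate}
\item[(i)] For every shift-invariant $\PP$, both limits in~\eqref{eq:limits} exist in $[0,\infty]$, the first one $\PP$-almost surely. Moreover, $h(\PP|\QQ)=\int h_\QQ\dd\PP-h(\PP)$, where $h(\PP)$ is the specific entropy.
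\item[(ii)] Under $\QQ$, the sequence $(\pi_n)$ satisfies the large deviation principle in the weak topology with speed $n^d$. The rate function is $h(\,\cdot\,|\QQ)$ on shift-invariant measures and $+\infty$ elsewhere.
\item[(iii)] Suppose that $\QQ$ has finite energy: for some $M<\infty$, $\QQ(x_{A\cup\{0\}})\ge\e^{-M}\QQ(x_A)$ for all $x$ and all finite $A$. Then $\QQ$ is a weak Gibbs measure, meaning that there is a continuous function $\varphi$ with
\[
 \sup_x|\log\QQ(x_{\Lambda_n})-S_n\varphi(x)|=o(n^d).
\]
\item[(iv)] Suppose that $\log\QQ(y_0=b\,|\,\cF_{\{0\}^c})\in L^2(\QQ)$ for every $b\in\cA$, which is weaker than finite energy. Then, for every $x$ and $\QQ$-almost every $y$,
\[
 \log\big(W_n(x,y)^d\,\QQ(x_{\Lambda_n})\big)=o(n^d).
\]
In particular, $n^{-d}\log W_n(x,y)^d\to h_\QQ(x)$ almost surely under $\PP\times\QQ$, for every shift-invariant $\PP$.
\end{enumerate}
\end{corollary}

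Pure FKG fields include the plus and minus phases of translation-invariant Ising ferromagnets, and the free and wired random-cluster measures with cluster weight at least one, at every temperature~\cite{Ge,Gr}. They also include the excursion sets of the Gaussian free field for $d\ge3$, by~\cite{KR} and~\cite[Ch.~13]{Ge}. Unlike the class of Gibbs measures, this class is stable under restriction to any subgroup of $\zz^d$, including one of lower rank. It therefore contains the non-Gibbsian projections of R.~Schonmann~\cite{Sc}. For the projected minus and plus phases, the existence of the relative entropy was left open in~\cite[\S3]{FLR}.

Correlation inequalities were used for large deviations by J.~Lebowitz and R.~Schonmann~\cite{LSc}, who treat the particle density, a monotone observable. For non-Gibbsian $\QQ$, the limit $h(\PP|\QQ)$ is obtained in~\cite{FLR} when $\QQ$ is a block-spin image of a decoupled measure, and in~\cite{KLR} when $\PP$ is carried by suitable continuity points of the conditional probabilities of $\QQ$. Waiting-time results are known under $\psi$-mixing~\cite{Ko}, under lower decoupling~\cite{CDEJR}, and for certain Gibbs fields~\cite{ACRV,CR}. They can fail for very weak Bernoulli processes, even if $\PP=\QQ$~\cite{Sh2}. We know of no earlier result giving any of (i)--(iv) for the whole class considered here.

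\section{The lattice condition and constant patterns}

The FKG inequality compares probabilities of monotone events, and only in one direction. We need two-sided bounds for arbitrary patterns. This section reduces such bounds, in finite volume, to estimates for the two constant patterns.

Let $V$ be a finite set. We call a probability measure on $\{0,1\}^V$ \emph{FKG} if it satisfies the lattice condition. For $s\in\{0,1\}$, we put $\bar s=1-s$ and write $s_A$ for the constant pattern on $A$. For numbers $(w_v)$, we put $w(A)=\sum_{v\in A}w_v$. The following facts are classical; see~\cite{FKG,KR} and~\cite[Ch.~2]{Gr}.
\begin{itemize}
\item Taking a marginal, or conditioning on the values of some coordinates, preserves the FKG property.
\item Under an FKG measure, two increasing events are positively correlated, and so are two decreasing events (the FKG inequality).
\item If $\nu$ is FKG and strictly positive and $E$ is increasing, then $\nu(E|y_B)$ is nondecreasing in $y$ (monotonicity).
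\end{itemize}

\begin{lemma}\label{lem:tools}
Let $\nu$ be a strictly positive FKG measure on $\{0,1\}^V$, let $x\in\{0,1\}^V$, and let $A,B\subseteq V$ be disjoint.
\begin{enumerate}
\item[(a)] The measures $\lambda^x=\nu_B(\,\cdot\,|x_A)$ satisfy $\sum_y\lambda^0(y)\lambda^1(y)/\lambda^x(y)\le1$. Consequently, for every probability measure $\mu$ on $\{0,1\}^B$,
\[
 H(\mu|\lambda^x)\le H(\mu|\lambda^0)+H(\mu|\lambda^1).
\]
\item[(b)] We have
\[
 \Big|\log\frac{\nu(x_A|x_B)}{\nu(x_A)}\Big|\le2\Delta,
 \qquad\text{where}\quad
 \Delta=\sum_{s}\log\frac{\nu(s_A|s_B)}{\nu(s_A|\bar s_B)}.
\]
\item[(c)] If $\cC$ is a partition of $V$, $\mu$ is a probability measure on $\{0,1\}^V$, $s\in\{0,1\}$ and $a\in(0,1]$, then
\[
 \log\nu(s_V)\ge|\cC|(\log a-1)-\frac{H(\mu|\nu)}{a}+\sum_{C\in\cC:\,\mu(s_C)<a}\log\nu(s_C).
\]
\item[(d)] There are weights $w_v\ge0$, depending on $x$, such that $w(V)\le2|\log\nu(x)|$ and $\nu(x_{V\setminus U})\le\e^{w(U)}\nu(x)$ for all $U\subseteq V$.
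\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order $B$ and sum over its coordinates one at a time, starting with the last. Each summation produces a factor
\[
 \frac{lu}{t}+\frac{(1-l)(1-u)}{1-t},
\]
where $l,t,u$ are the probabilities of a $1$ at the current coordinate, given the earlier ones, under $\lambda^0,\lambda^x,\lambda^1$. By monotonicity, $l\le t\le u$. The factor is convex in $t$ and equals $1$ at $t=l$ and at $t=u$, so it is at most $1$. Jensen's inequality then gives $\int\log(\lambda^0\lambda^1/(\lambda^x\mu))\dd\mu\le0$, which is the second claim.

(b) For patterns $a$ on $A$ and $b$ on $B$, let
\[
 I(a,b)=\log\frac{\nu(a,b)\,\nu(0_A,0_B)}{\nu(a,0_B)\,\nu(0_A,b)}.
\]
The lattice condition makes $I$ nondecreasing in each argument, so $0\le I\le I(1_A,1_B)=\Delta$. As a function of $a$, the probability $\nu(a|b)$ is proportional to $\nu(a|0_B)\e^{I(a,b)}$. It is therefore within a factor $\e^{\Delta}$ of $\nu(a|0_B)$. Averaging over $b$ shows that the same is true of $\nu(a)$.

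(c) Enumerate the cells as $C_1,C_2,\dots$, and let $b_j=\nu(s_{C_j}|s_{C_1\cup\dots\cup C_{j-1}})$, so that $\nu(s_V)=\prod_jb_j$. By monotonicity, $b_j\ge\nu(s_{C_j}|y_{C_1\cup\dots\cup C_{j-1}})$ for all $y$. Averaging over $y$ with respect to $\nu$ gives $b_j\ge\nu(s_{C_j})$, which we use when $p_j:=\mu(s_{C_j})<a$. Let $b_j'\le b_j$ be the average with respect to $\mu$ instead. The chain rule writes $H(\mu|\nu)=\sum_jH_j$, where $H_j\ge0$ is the conditional relative entropy of the $j$-th cell. By the log-sum inequality,
\[
 H_j\ge p_j\log\frac{p_j}{b_j'}+(1-p_j)\log\frac{1-p_j}{1-b_j'}\ge p_j\log\frac{p_j}{b_j}-p_j .
\]
When $p_j\ge a$, this gives $\log b_j\ge\log a-1-H_j/a$. Now sum over $j$.

(d) We adapt the greedy weights of submodular optimization~\cite{Ed}. Order $V$, let $C_v=\{u:u<v\text{ or }x_u\ne x_v\}$, and put $w_v=-\log\nu(x_v|x_{C_v})$. With $V^s=\{v:x_v=s\}$, we have
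\[
 w(V^s)=-\log\nu(s_{V^s}|\bar s_{V^{\bar s}})\le|\log\nu(x)|.
\]
Suppose that $C$ contains all $u<v$, but not $v$. One passes from $C_v$ to $C$ by removing coordinates with $x_u\neq x_v$ and adding coordinates with $x_u=x_v$. By monotonicity, $\nu(x_v|x_C)\ge\e^{-w_v}$. Revealing the coordinates of $U$ in increasing order now gives $\nu(x_U|x_{V\setminus U})\ge\e^{-w(U)}$.
\end{proof}

Now suppose that $V$ is partitioned into blocks $V_1,\dots,V_k$. In the rest of this section, $x_i$, $x_{<i}$ and $x_{>i}$ are the restrictions of $x$ to $V_i$, to the earlier blocks and to the later blocks. Let $\cC$ be a partition refining $\{V_1,\dots,V_k\}$, and let $a_0,a_1\in(0,1]$. We say that $(\cC,a_0,a_1)$ is \emph{$\delta$-good} for $\nu$ if
\[
 \nu\{y:\nu(s_C|y_{>i})<a_s\}\le\delta
\]
for both $s$, all $i$ and all cells $C\subseteq V_i$ of $\cC$.

\begin{lemma}\label{lem:key}
Let $\nu$ be an FKG measure that is strictly positive, with $\nu(x_v|x_{V\setminus\{v\}})\ge\e^{-M_v}$ for all $x$ and $v$. Let $(\cC,a_0,a_1)$ and $(\cC',a_0',a_1')$ be $\delta$-good. Put
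\[
 \Gamma=\sum_s\big[\log\nu(s_V)-|\cC|(\log a_s-1)+\delta M(V)\big],
\]
and define $\Gamma'$ in the same way from the second triple. Then, for every $x$,
\[
 \Big|\log\nu(x)-\sum_{i=1}^k\log\nu(x_i)\Big|\le2\Gamma+\frac{3\Gamma'}{\min\{a_0,a_1\}} .
\]
\end{lemma}

\begin{proof}
Let $y$ have law $\nu$, let $\EE$ denote expectation over $y$, and put $\nu^i=\nu(\,\cdot\,|y_{>i})$.
\begin{description}
\item[Step 1] We replace $y$ by $x$, one block at a time. Define
\begin{align*}
 K_i(x)&=\EE\,H\big(\nu^i_{V_i}\,\big|\,\nu^i_{V_i}(\,\cdot\,|x_{<i})\big),\\
 J_i(x)&=H\big(\nu_{>i}\,\big|\,\nu_{>i}(\,\cdot\,|x_i)\big)=\log\nu(x_i)-\EE\log\nu^i(x_i).
\end{align*}
The numbers $m_i=\EE\log\nu^i(x_{\le i})$ satisfy $m_0=0$ and $m_k=\log\nu(x)$. By Bayes' formula,
\[
 \EE\log\nu^i(x_{<i})-m_{i-1}
 =\EE\log\frac{\nu^i(x_{<i})}{\nu^i(x_{<i}|y_i)}
 =\EE\log\frac{\nu^i(y_i)}{\nu^i(y_i|x_{<i})}=K_i(x).
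\]
Summing the increments $m_i-m_{i-1}$, we obtain
\begin{equation}\label{eq:hybrid}
 \log\nu(x)=\sum_i\EE\log\nu^i(x_i|x_{<i})+\sum_iK_i(x),
\end{equation}
and hence
\begin{equation}\label{eq:three}
 \log\nu(x)-\sum_i\log\nu(x_i)
 =\sum_i\EE\log\frac{\nu^i(x_i|x_{<i})}{\nu^i(x_i)}+\sum_iK_i(x)-\sum_iJ_i(x).
\end{equation}

\item[Step 2] We show that the last two sums lie in $[0,\Gamma']$. Any pattern on a cell $C$ has probability at least $\e^{-M(C)}$, given any pattern off $C$. The FKG inequality for $\nu^i$ and the goodness of $\cC'$ therefore give
\[
 \EE\log\nu^i(s_i)\ge\sum_{C\in\cC',\,C\subseteq V_i}\big(\log a'_s-\delta M(C)\big),
\]
so that
\[
 D:=\sum_s\Big[\log\nu(s_V)-\sum_i\EE\log\nu^i(s_i)\Big]\le\Gamma'.
\]
Since $\nu^i(s_i|s_{<i})\ge\nu^i(s_i)$, identity~\eqref{eq:hybrid} for the constant patterns yields
\begin{equation}\label{eq:K}
 \sum_s\sum_iK_i(s)\le D\le\Gamma'.
\end{equation}
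Since $\nu(s_V)\ge\prod_i\nu(s_i)$, we also have $\sum_s\sum_iJ_i(s)\le D$. Finally, Lemma~\ref{lem:tools}(a) gives $0\le K_i(x)\le K_i(0)+K_i(1)$ and $0\le J_i(x)\le J_i(0)+J_i(1)$.

\item[Step 3] By Lemma~\ref{lem:tools}(b), the first sum on the right of~\eqref{eq:three} has absolute value at most
\begin{equation}\label{eq:cross}
 2\sum_s\Big[\sum_i\EE\log\nu^i(s_i|s_{<i})-\sum_i\EE\log\nu^i(s_i|\bar s_{<i})\Big].
\end{equation}
The first inner sum is at most $\log\nu(s_V)$, by~\eqref{eq:hybrid}. For the second, apply Lemma~\ref{lem:tools}(c) to the FKG measure $\nu^i_{V_i}(\,\cdot\,|\bar s_{<i})$, with $\mu=\nu^i_{V_i}$, $a=a_s$ and the cells of $\cC$ in $V_i$. Taking expectations and using goodness,
\[
 \sum_i\EE\log\nu^i(s_i|\bar s_{<i})\ge|\cC|(\log a_s-1)-\frac1{a_s}\sum_iK_i(\bar s)-\delta M(V).
\]
By~\eqref{eq:K}, the quantity~\eqref{eq:cross} is at most $2\Gamma+2\Gamma'/\min\{a_0,a_1\}$. Together with Step~2, this proves the lemma.\qedhere
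\end{description}
\end{proof}

\section{Main result}

In~\cite{Pf,CJPS,Ra}, one block is decoupled from the others at a cost that depends on that block alone. We do not claim that pure FKG fields satisfy those conditions as stated. Instead, we decouple all blocks at once, at a cost that is small compared with the total volume. The exponents below resemble those in the hypermixing condition of T.~Chiyonobu and S.~Kusuoka~\cite{CK}.

\begin{theorem}\label{thm:main}
Let $\QQ$ be a pure FKG field and let $\epsilon\in(0,1)$. There is $\sigma\in\nn$ such that the following holds for all $n,k\in\nn$. If $A_1,\dots,A_k\subseteq\Lambda_n$ are nonempty and at mutual distances greater than $\sigma$, and $\tQ=\QQ_{A_1}\otimes\dots\otimes\QQ_{A_k}$, then
\begin{equation}\label{eq:main}
 \e^{-\epsilon n^d}\,\tQ(E)^{1+\epsilon}\le\QQ(E)\le\e^{\epsilon n^d}\,\tQ(E)^{1-\epsilon}
\end{equation}
for every $E\in\cF_{A_1\cup\dots\cup A_k}$.
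\end{theorem}

We apply Lemma~\ref{lem:key} with cubes of two sizes as cells. Tail triviality supplies their goodness. The lower bound on conditional probabilities required by the lemma is created by adding noise, whose strength is then tuned to the pattern at hand.

\begin{proof}
The letters of positive probability form a sublattice of $\cA$, and we may discard the others. We assume that at least two remain, the other case being trivial. By Birkhoff's representation of finite distributive lattices, we may regard $\cA$ as a sublattice of some $\{0,1\}^q$ containing both constant vectors. Each site then carries $q$ bits, and $s_A$ is the pattern in which all bits over $A$ equal $s$. Put $\rho=\min_s\QQ(s_{\{0\}})\in(0,\frac12]$.
\begin{description}
\item[Step 1] We fix the parameters. By the FKG inequality, $\QQ(s_B)>0$ for finite $B$, and $\QQ(s_{\{0\}}|s_B)$ is nondecreasing in $B$. Let $\e^{p_s}$ be its supremum over finite subsets $B$ of the lexicographic past of $0$; compare~\cite{LSt}. Revealing sites in lexicographic order gives
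\begin{equation}\label{eq:ps}
 \QQ(s_A)\le\e^{p_s|A|}\ \text{ for all finite }A,
 \qquad
 \lim_{r\to\infty}r^{-d}\log\QQ(s_{\Lambda_r})=p_s .
\end{equation}
Thus $\gamma(r):=\max_s\big[p_s-r^{-d}(\log\QQ(s_{\Lambda_r})-3)\big]$ tends to $0$.

Let $0<\kappa<1/300$. Choose $r$ with $\gamma(r)\le\kappa$, and set
\[
 a_s=\tfrac14\QQ(s_{\Lambda_r}),\qquad
 \eta=\kappa r^{-d}\min\{a_0,a_1\},\qquad
 \theta=\frac{\eta\rho}{4q},\qquad
 \delta=\frac{\eta}{q\log(1/\theta)} .
\]
Next choose a multiple $R$ of $r$ with $\gamma(R)\le\eta$, and set $a'_s=\frac12\e^{-\eta R^d}\QQ(s_{\Lambda_R})$. By tail triviality and backward martingale convergence, there is $g\in\nn$ such that
\begin{equation}\label{eq:tail}
 \int\big|\QQ(s_C|\cF_{\{z:\operatorname{dist}(z,C)>g\}})-\QQ(s_C)\big|\dd\QQ\le\tfrac12\delta\,\QQ(s_C)
\end{equation}
for both $s$ and every cube $C$ of side $r$ or $R$.

In Steps~2 and~3, the sets $A_i$ are finite unions of cubes of the grid of mesh $R$, at mutual distances greater than $g$. We write $A$ for their union, $V_i$ for the set of bits over $A_i$, and $V$ for the set of bits over $A$.

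\item[Step 2] Let $w_v\ge0$ be arbitrary. Let $\nu$ be obtained from $\QQ_A$ by flipping the bits independently, bit $v$ being flipped with some fixed probability in $[\theta\e^{-w_v},2\theta]$. We show that, for all $x$,
\begin{equation}\label{eq:noisy}
 \Big|\log\nu(x)-\sum_i\log\nu(x_{V_i})\Big|\le36\kappa\,(|A|+w(V)).
\end{equation}
The flip probabilities are at most $\frac12$, so the joint law of the original and noisy bits is FKG. Hence $\nu$ is FKG. It satisfies the lower bound in Lemma~\ref{lem:key} with $M_v=\log(1/\theta)+w_v$, and then
\[
 \delta M(V)\le\eta\,(|A|+w(V)).
\]
The FKG inequality gives $\QQ(s_{V\setminus U})\le\rho^{-|U|}\QQ(s_V)$. Summing over the set $U$ of flipped bits, we find
\[
 \nu(s_V)\le(1+2\theta/\rho)^{|V|}\,\QQ(s_V)\le\e^{(p_s+\eta)|A|}.
\]

Let $\cC$ and $\cC'$ be the partitions of $V$ given by the grids of mesh $r$ and $R$, and consider a cube $C\subseteq A_i$ of either grid. The noisy bits $y_{>i}$ are determined by the letters at distance greater than $g$ from $C$, together with independent noise. By~\eqref{eq:tail} and the inequalities of Jensen and Markov, outside an event of probability at most $\delta$, the original pattern on $C$ equals $s_C$ with conditional probability at least $\frac12\QQ(s_C)$ given $y_{>i}$. Independently, no bit over $C$ is flipped with probability at least $(1-2\theta)^{q|C|}\ge\e^{-\eta|C|}$. Since $\e^{-\eta r^d}\ge\frac12$, both $(\cC,a_0,a_1)$ and $(\cC',a_0',a_1')$ are $\delta$-good.

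We have $|\cC|=|A|/r^d$ and $|\cC'|=|A|/R^d$, so
\begin{align*}
 \Gamma&\le2(\eta+\gamma(r))|A|+2\delta M(V)\le6\kappa\,(|A|+w(V)),\\
 \Gamma'&\le2(2\eta+\gamma(R))|A|+2\delta M(V)\le8\eta\,(|A|+w(V)).
\end{align*}
As $\eta\le\kappa\min\{a_0,a_1\}$, Lemma~\ref{lem:key} gives~\eqref{eq:noisy}.

\item[Step 3] We remove the noise. For $0<t\le\theta$, let $\lambda$ be the strictly positive FKG measure obtained from $\QQ_A$ by flipping each bit with probability $t$. Fix $x$, and put
\[
 L=\log\lambda(x),\qquad \widetilde L=\sum_i\log\lambda(x_{V_i}).
\]
For $v\in V_i$, let $w_v$ be the sum of the weights that Lemma~\ref{lem:tools}(d) assigns to $v$ for $(\lambda,x)$ and for $(\lambda_{V_i},x_{V_i})$. Then $w(V)\le2(|L|+|\widetilde L|)$.

Let $\nu$ be obtained from $\lambda$ by flipping bit $v$ with probability $\theta\e^{-w_v}$. The two rounds of noise combine into one, with flip probabilities in $[\theta\e^{-w_v},2\theta]$, so~\eqref{eq:noisy} applies. If $B$ is any of $V,V_1,\dots,V_k$, then
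\[
 (1-\theta)^{|B|}\lambda(x_B)\le\nu(x_B)
 \le\sum_{U\subseteq B}\theta^{|U|}\e^{-w(U)}\lambda(x_{B\setminus U})
 \le(1+\theta)^{|B|}\lambda(x_B).
\]
Replacing $\nu$ by $\lambda$ in~\eqref{eq:noisy} therefore costs at most $4\theta|V|\le\kappa|A|$, and
\[
 |L-\widetilde L|\le37\kappa|A|+72\kappa(|L|+|\widetilde L|).
\]
Using $|L|\le|\widetilde L|+|L-\widetilde L|$ and $72\kappa<\frac12$, we get $|L-\widetilde L|\le\epsilon'(|A|+|\widetilde L|)$ with $\epsilon'=300\kappa<1$. Exponentiating and letting $t\to0$,
\begin{equation}\label{eq:pointwise}
 \e^{-\epsilon'|A|}\,\tQ(x_A)^{1+\epsilon'}\le\QQ(x_A)\le\e^{\epsilon'|A|}\,\tQ(x_A)^{1-\epsilon'} .
\end{equation}

\item[Step 4] Let $\sigma=g+2R$, and take sets as in the statement. We may assume that $k\ge2$, and then $n>R$. Enlarge each $A_i$ to the union of the grid cubes of side $R$ that it meets. This does not change $\tQ(E)$. The enlarged sets are at mutual distances greater than $g$, and their union satisfies $|A|\le(2n)^d$. Regarding $E$ as a nonempty subset of $\cA^A$, H\"older's inequality gives
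\[
 \sum_{x\in E}\tQ(x)^{1-\epsilon'}\le|E|^{\epsilon'}\tQ(E)^{1-\epsilon'},
 \qquad
 \sum_{x\in E}\tQ(x)^{1+\epsilon'}\ge|E|^{-\epsilon'}\tQ(E)^{1+\epsilon'} .
\]
Summing~\eqref{eq:pointwise} over $E$ yields~\eqref{eq:main}, provided that $\kappa$ was chosen with $2^d(1+\log|\cA|)\epsilon'\le\epsilon$.\qedhere
\end{description}
\end{proof}

The logarithm of the upper bound in~\eqref{eq:main} is a gapped subadditivity condition with both an additive and a multiplicative error. The next theorem is the counterpart of those in~\cite{Ra} for this condition.

\begin{theorem}\label{thm:erg}
Let $T$ be a measure-preserving action of $\zz^d$ on a probability space $(X,\cF,\mu)$, and let $f_n:X\to[-\infty,0]$ be measurable. Suppose that for every $\epsilon\in(0,1)$ there is $\sigma\in\nn$ such that
\begin{equation}\label{eq:gapped}
 f_n\le(1-\epsilon)\sum_if_{n_i}\circ T^{z_i}+\epsilon n^d
\end{equation}
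almost surely, whenever the cubes $z_i+\Lambda_{n_i}\subseteq\Lambda_n$ are at mutual distances greater than $\sigma$. Then $n^{-d}f_n$ converges almost surely to an invariant function $f$ with values in $[-\infty,0]$, and $n^{-d}\int f_n\dd\mu\to\int f\dd\mu$.
\end{theorem}

\begin{proof}
Fix $\epsilon$, a corresponding $\sigma$, and a cutoff $K>0$.
\begin{description}
\item[Step 1] For a box $B$, let
\[
 G(B)=\min\sum_i\max\{f_{n_i}\circ T^{z_i},-Kn_i^d\}.
\]
The minimum is over all families, possibly empty, for which the enlarged cubes $z_i+\Lambda_{n_i+\sigma}$ are disjoint and contained in $B$. Then $-K|B|\le G(B)\le0$, $G(B+z)=G(B)\circ T^z$, and $G$ is subadditive over finite partitions of a box into boxes. Under these three conditions, the theorem of M.~Akcoglu and U.~Krengel~\cite{AK} states that $n^{-d}G(\Lambda_n)$ has an almost sure limit $G_\infty$.

For each coordinate vector $e$, we have $G(\Lambda_{n+1})\le G(\Lambda_n)\circ T^e$, so $G_\infty\le G_\infty\circ T^e$. The two sides have the same integral, so $G_\infty$ is invariant. Tiling by translates of $\Lambda_m$ shows that $\int G_\infty\dd\mu\le m^{-d}\int G(\Lambda_m)\dd\mu$ for all $m$.

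\item[Step 2] By~\eqref{eq:gapped} and the definition of $G$,
\[
 f_n\le(1-\epsilon)G(\Lambda_n)+\epsilon n^d,
 \qquad
 G(\Lambda_{n+\sigma})\le\max\{f_n,-Kn^d\}.
\]
Hence, almost surely,
\[
 \limsup_{n\to\infty}\frac{f_n}{n^d}\le(1-\epsilon)G_\infty+\epsilon
 \le(1-\epsilon)\max\Big\{\liminf_{n\to\infty}\frac{f_n}{n^d},-K\Big\}+\epsilon .
\]
Letting $K=1/\epsilon\to\infty$ through the integers shows that $f$ exists and is a limit of invariant functions.

\item[Step 3] For fixed $\epsilon$ and $n$, the same inequalities give
\[
 \int f\dd\mu\le\frac{1-\epsilon}{(n+\sigma)^d}\int\max\{f_n,-Kn^d\}\dd\mu+\epsilon .
\]
Let $K\to\infty$ by monotone convergence, then $n\to\infty$, and then $\epsilon\to0$. We obtain $\int f\dd\mu\le\liminf n^{-d}\int f_n\dd\mu$. Fatou's lemma for $-f_n$ gives $\limsup n^{-d}\int f_n\dd\mu\le\int f\dd\mu$.\qedhere
\end{description}
\end{proof}

\section{Entropies, large deviations and waiting times}

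We now prove Corollary~\ref{cor}, writing $f_n(x)=\log\QQ(x_{\Lambda_n})$.

\begin{proof}[Proof of (i)]
By Theorem~\ref{thm:main}, the functions $f_n$ satisfy~\eqref{eq:gapped} everywhere. Apply Theorem~\ref{thm:erg} with $\mu=\PP$, and note that $H(\PP_{\Lambda_n}|\QQ_{\Lambda_n})$ equals $-\int f_n\dd\PP$ minus the Shannon entropy of $\PP_{\Lambda_n}$.
\end{proof}

In the next two proofs, $\sigma$ is the gap associated with $\epsilon$, and $\ell=m+\sigma$. When $z$ ranges over the points of $\Lambda_n$ in one of the $\ell^d$ residue classes modulo $\ell$, the cubes $z+\Lambda_m$ lie in $\Lambda_{n+m}$ and Theorem~\ref{thm:main} applies to them. Under the corresponding $\tQ$, their patterns are independent with law $\QQ_{\Lambda_m}$.

\begin{proof}[Proof of (ii)]
The space of probability measures is compact, so it suffices to prove matching bounds for neighbourhoods of each $\PP$~\cite[Thm.~4.1.11]{DZ}. If $\PP$ is not invariant, then $\int(\psi-\psi\circ T^z)\dd\PP\ne0$ for some $z$ and some continuous $\psi$. The same integral against $\pi_n$ is $O(1/n)$, uniformly, so $\pi_n$ eventually avoids a neighbourhood of $\PP$. Now let $\PP$ be invariant.
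\begin{description}
\item[Step 1] Let $\psi$ be a real $\cF_{\Lambda_m}$-measurable function with $\int\e^\psi\dd\QQ=1$. For $t<\int\psi\dd\PP$, consider the neighbourhood $O=\{\PP':\int\psi\dd\PP'>t\}$. If $\pi_n\in O$, then the sum of $\psi\circ T^z$ over some residue class exceeds $tn^d/\ell^d$. For a given class, this has $\tQ$-probability at most $\e^{-tn^d/\ell^d}$. By~\eqref{eq:main},
\[
 \limsup_{n\to\infty}n^{-d}\log\QQ(\pi_n\in O)\le\epsilon-(1-\epsilon)t/\ell^d .
\]
The supremum of the admissible $t$, as $\psi$ varies, is $H(\PP_{\Lambda_m}|\QQ_{\Lambda_m})$. Letting $m\to\infty$ and then $\epsilon\to0$, we see that the infimum of the left-hand side over all neighbourhoods of $\PP$ is at most $-h(\PP|\QQ)$.

\item[Step 2] Let $O$ be a neighbourhood of $\PP$ defined by the integrals of finitely many local functions. Place $k=\lfloor n/\ell\rfloor^d$ cubes $z+\Lambda_m$, $z\in\ell\zz^d$, in $\Lambda_n$. Among the translates of these functions by points of $\Lambda_n$, all but a fraction $O(1/m)+O(m/n)$ depend on a single cube. Hence, for large $m$, there is a neighbourhood $U$ of $\PP_{\Lambda_m}$ such that, for large $n$, we have $\pi_n\in O$ whenever the empirical law of the $k$ patterns lies in $U$. By Sanov's theorem and~\eqref{eq:main},
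\[
 \liminf_{n\to\infty}n^{-d}\log\QQ(\pi_n\in O)\ge-\epsilon-(1+\epsilon)H(\PP_{\Lambda_m}|\QQ_{\Lambda_m})/\ell^d .
\]
The right-hand side tends to $-h(\PP|\QQ)$ as $m\to\infty$ and then $\epsilon\to0$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of (iii)]
Let $A$ be the union of the cubes of one residue class. Finite energy gives
\[
 |f_n(x)-\log\QQ(x_A)|\le M|A\triangle\Lambda_n|\le M(1-m^d/\ell^d)n^d+o(n^d).
\]
It also gives $|\log\tQ(x_A)|\le M|A|$. By~\eqref{eq:main}, $\log\QQ(x_A)$ is thus within $\epsilon(1+M)(n+m)^d$ of the sum of $f_m(T^zx)$ over the class. Averaging over the classes,
\[
 \limsup_{n\to\infty}n^{-d}\|f_n-S_n(\ell^{-d}f_m)\|_\infty\le M(1-m^d/\ell^d)+\epsilon(1+M).
\]
So there are continuous functions $\varphi_j$ with $\limsup_nn^{-d}\|f_n-S_n\varphi_j\|_\infty<2^{-j}$.

We pass to a single function by an argument of N.~Cuneo~\cite{Cu}. Choose $n_j$ such that $\psi_j=n_j^{-d}S_{n_j}(\varphi_{j+1}-\varphi_j)$ has norm at most $2^{1-j}$. For each $j$, we have $\|S_n\psi_j-S_n(\varphi_{j+1}-\varphi_j)\|_\infty=o(n^d)$. The continuous function $\varphi=\varphi_1+\sum_{j\ge1}\psi_j$ therefore satisfies $\limsup_nn^{-d}\|S_n\varphi-S_n\varphi_j\|_\infty\le2^{2-j}$ for every $j$, which proves the claim.
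\end{proof}

\begin{proof}[Proof of (iv)]
The hypothesis implies that every cylinder has positive probability. Fix $x$ and $\zeta>0$, and let $\EE$ denote expectation under $\QQ$. As in~\cite{Ko}, the bound $\QQ\{y:W_n(x,y)\le m\}\le m^d\QQ(x_{\Lambda_n})$ and the Borel--Cantelli lemma show that almost surely $W_n^d\,\QQ(x_{\Lambda_n})\ge\e^{-\zeta n^d}$ for large $n$. For the opposite bound, consider the random variables
\[
 Z_n^x=\QQ(x_{\Lambda_n}|\cF_{\Lambda_n^c})/\QQ(x_{\Lambda_n}).
\]
Being tail trivial, $\QQ$ is ergodic. We shall use Wiener's theorems: for $u\in L^2(\QQ)$, the averages $n^{-d}S_nu$ converge almost surely to $\EE u$ and are dominated by a function in $L^2(\QQ)$~\cite[Ch.~6]{Kr}.
\begin{description}
\item[Step 1] We show that, almost surely, $Z_n^s>0$ and $\liminf_nn^{-d}\log Z_n^s\ge0$ for both $s$. By martingale convergence, the law of the letters in a finite set, given all other letters, is almost surely FKG. Let $\mathcal G_g=\cF_{\{z:\operatorname{dist}(z,\Lambda_r)>g\}}$, and put
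\[
 u=-\log\QQ(s_{\{0\}}|\cF_{\{0\}^c}),\qquad u_g=-\log\QQ(s_{\Lambda_r}|\mathcal G_g).
\]
The inequalities of FKG and Jensen give $0\le u_g\le\EE[S_ru|\mathcal G_g]$, so $(u_g)$ is bounded in $L^2$. By tail triviality, $\EE u_g\to-\log\QQ(s_{\Lambda_r})$ as $g\to\infty$.

For each of the $r^d$ translates of the grid of mesh $r$, split $\Lambda_n$ into the grid cubes at distance greater than $g$ from $\Lambda_n^c$ and the remaining single sites. The latter belong to the set $\partial_n$ of sites of $\Lambda_n$ within distance $g+r$ of $\Lambda_n^c$. Using the same two inequalities and averaging over the grids, we get
\[
 -n^{-d}\log\QQ(s_{\Lambda_n}|\cF_{\Lambda_n^c})\le\EE[Y_n|\cF_{\Lambda_n^c}],
 \qquad
 Y_n=n^{-d}\Big(r^{-d}S_nu_g+\sum_{z\in\partial_n}u\circ T^z\Big).
\]
In particular, $Z_n^s>0$. Since $\partial_n$ is a difference of two cubes, $Y_n\to r^{-d}\EE u_g$ almost surely, and $\sup_nY_n$ is integrable. Bound $Y_n$ by $\sup_{j\ge N}Y_j$ for $n\ge N$, apply backward martingale convergence, and let $N\to\infty$. This gives
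\[
 \limsup_{n\to\infty}\EE[Y_n|\cF_{\Lambda_n^c}]\le r^{-d}\EE u_g .
\]
The claim follows from~\eqref{eq:ps} on letting $g\to\infty$ and then $r\to\infty$.

\item[Step 2] For finite $B\subseteq\Lambda_n^c$, apply Lemma~\ref{lem:tools}(a) to $\QQ_{\Lambda_n\cup B}$ with each bit flipped with probability $t$. Keeping only the terms indexed by $\cA^B$ and letting $t\to0$, we obtain
\[
 \sum_{y\in\cA^B}\frac{\QQ(y|0_{\Lambda_n})\,\QQ(y|1_{\Lambda_n})}{\QQ(y|x_{\Lambda_n})}\le1 .
\]
By Bayes' formula, the left-hand side is $\EE[Z_n^0Z_n^1/Z_n^x]$ with $\cF_B$ in place of $\cF_{\Lambda_n^c}$. Letting $B\uparrow\Lambda_n^c$, Fatou's lemma gives $\EE[Z_n^0Z_n^1/Z_n^x]\le1$. Put $\Omega_n=\{Z_n^0Z_n^1\ge\e^{-\zeta n^d}\}$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:CS}
 \QQ(E\cap T^{-z}\Omega_n)^2\le\e^{\zeta n^d}\int_EZ_n^x\circ T^z\dd\QQ .
\end{equation}

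\item[Step 3] Let $m_n$ be the least positive integer with $m_n^d\,\QQ(x_{\Lambda_n})\ge\e^{2\zeta n^d}$, and let $E_n=\{y:W_n(x,y)>m_n\}$. For $z\in\Lambda_{m_n}$, let $E_{n,z}$ be the event that $x_{\Lambda_n}$ occurs at no other point of $\Lambda_{m_n}$ congruent to $z$ modulo $n$. This event contains $E_n$ and depends only on the letters outside $z+\Lambda_n$. Within a residue class, the events $E_{n,z}\cap\{x_{\Lambda_n}\text{ occurs at }z\}$ are disjoint. Therefore
\[
 \QQ(x_{\Lambda_n})\sum_{z\in\Lambda_{m_n}}\int_{E_n}Z_n^x\circ T^z\dd\QQ\le n^d .
\]
Combining this with~\eqref{eq:CS} and using the Cauchy--Schwarz inequality in $z$,
\[
 \int_{E_n}m_n^{-d}S_{m_n}\mathbf 1_{\Omega_n}\dd\QQ\le\big(n^d\e^{-\zeta n^d}\big)^{1/2}.
\]
The right-hand side is summable, so $\mathbf 1_{E_n}m_n^{-d}S_{m_n}\mathbf 1_{\Omega_n}\to0$ almost surely. By Step~1, the event $\bigcap_{n\ge N}\Omega_n$ has positive probability for some $N$. The ergodic theorem for this event shows that $\liminf_nm_n^{-d}S_{m_n}\mathbf 1_{\Omega_n}>0$ almost surely. Hence only finitely many $E_n$ occur, and $W_n^d\,\QQ(x_{\Lambda_n})\le2^d\e^{2\zeta n^d}$ for large $n$.
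\end{description}
Since $\zeta$ was arbitrary, the first assertion holds. The second follows from (i) and Fubini's theorem.
\end{proof}

We end by showing that both hypotheses on $\QQ$ are needed already for (i). In the next two remarks, $x\in\{0,1\}^\zz$ is either of the two alternating sequences, and $\PP$ gives mass $\frac12$ to each.

\begin{remark}
Tail triviality cannot be dropped. By Baire's theorem, there is an irrational $\alpha$ such that $|\alpha-j/m|<\e^{-m^2}$ for infinitely many reduced fractions with $m$ odd, and for infinitely many with $m$ even. For finite nonempty $A\subset\zz$, the points $z\alpha$, $z\in A$, cut $\mathbb R/\zz$ into arcs $J$. Set
\[
 \QQ(y_A)=\frac1{1+\e^{-2}}\prod_J\frac{1\pm\e^{-2|J|}}2,
\]
with the plus sign when the letters at the two ends of $J$ agree. These ferromagnetic Ising measures are consistent by the Chapman--Kolmogorov equation. They define a shift-invariant $\QQ$ satisfying~\eqref{eq:lattice}.

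For the odd denominators we have $x_0\ne x_m$, so $\QQ(x_{\Lambda_{2m}})\le\QQ(x_{\{0,m\}})\le m\e^{-m^2}$. For large even denominators, the points $z\alpha$, $z\in\Lambda_{m^2}$, form $m$ clusters, separated by arcs of length at least $1/(2m)$, and $x$ is constant on each cluster. A factor with a plus sign is at least $\e^{-|J|}$, so $\QQ(x_{\Lambda_{m^2}})\ge(2\e)^{-1}(4m)^{-m}$. Both sequences in~\eqref{eq:limits} thus have $0$ and $\infty$ as limit points. For $d\ge2$, independent copies of $\QQ$ on parallel lines give a counterexample that is also ergodic.
\end{remark}

\begin{remark}
The lattice condition cannot be replaced by the FKG inequality. Let $m_1=10$ and $m_{i+1}=m_i^3$. Independently, select each singleton of $\zz$ with probability $\e^{-10}$, and each translate of $\{0,2,\dots,2m_i\}\cup\{2m_i+1\}$ with probability $\e^{-m_i}$. Let $\QQ$ be the law of the indicator of the union of the selected sets. Increasing events are positively correlated, by Harris' inequality. The tail is trivial, because the probability that some selected set meets both a given finite set and $[-N,N]^c$ tends to $0$ as $N\to\infty$.

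For $n=2m_i$, the pattern $x_{\Lambda_n}$ is produced by selecting one translate of the $i$-th set and no other set meeting $\Lambda_n$. Since $\QQ(0_{\{0\}})\ge\frac12$, this gives $\QQ(x_{\Lambda_n})\ge\e^{-m_i}2^{-n}\ge\e^{-2n}$.

For $n=m_i^2$, the probability that a selected set of index greater than $i$ meets $\Lambda_n$ is superexponentially small in $n$. A set of index at most $i$ that meets $[1,n-2m_i-2]$ puts two adjacent ones in $\Lambda_n$. Outside the exceptional event, the ones of $x$ in that interval must therefore come from singletons. Hence $\QQ(x_{\Lambda_n})\le\e^{-4n}$ for large $i$, and neither limit in~\eqref{eq:limits} exists.
\end{remark}

\begin{remark}
Under finite energy, $\tQ(E)\ge\e^{-Mn^d}$ for nonempty $E$, so the exponents $1\pm\epsilon$ in~\eqref{eq:main} can be replaced by $1$ after increasing $\sigma$. We do not know whether this is possible for every pure FKG field. Nor do we know whether tail triviality can be weakened to mixing in Theorem~\ref{thm:main}.
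\end{remark}

\end{document}
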